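# Second-order accuracy of the Gaussian approximation for log-density in scale-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local likelihood estimators of a log-density and its derivatives jointly in location and bandwidth. The density is bounded and its reciprocal satisfies an integrability condition, but it need not be smooth. For a class of kernels and degrees that includes the local linear Gaussian-kernel fit, we couple the normalized error with a Gaussian surface plus a quadratic correction. The remainder is $O\{(\log n)^2/(nh)\}$, uniformly over bounded bandwidths $h\ge(\log n)^2/n$. Under a nondegeneracy condition, which we verify for the slope estimator of SiZer, the probability of any symmetric band over the scales $h\ge h_n$ is within $O\{(\log n)^3/(nh_n)\}$ of its Gaussian counterpart. An example with the local constant fit attains this order.

*Keywords:* Gaussian approximation; Local likelihood; Log-density estimation; Scale-space; Wiener chaos

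## 1. Introduction

The features that a density estimate displays depend on the bandwidth. SiZer (Chaudhuri and Marron, 1999) therefore examines many bandwidths together and marks the locations and scales at which the slope is significant. Its justification is the convergence of the empirical scale-space surface to a Gaussian process (Chaudhuri and Marron, 2000). Huh and Park (2015) carried this program over to the log-density, using the local likelihood of Loader (1996). Their two theorems assert weak convergence of the surface and of its supremum norm on a fixed compact set of locations and bandwidths. They assume a smooth log-density and give no rate.

Much more is known for statistics that are linear in the data. Multiscale limit laws with shrinking scales were obtained by Dümbgen and Walther (2008), Schmidt-Hieber et al. (2013) and Proksch et al. (2018). The construction of Komlós et al. (1975) couples a normalized kernel estimator with a Gaussian process to within $(nh)^{-1/2}\log n$; see Cattaneo and Yu (2024). For the probability of a band over the scales $h\ge h_n$, this gives an error of order
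$$\{(\log n)^3/(nh_n)\}^{1/2}.\tag{1.1}$$
Recent central limit theorems over rectangles allow singular covariances (Chernozhukov et al., 2026; Lopes and Masini, 2026), but a bound for all rectangles cannot in general be smaller than $n^{-1/2}$.

For a single two-sided interval, the leading error cancels by parity (Hall, 1992). Hall (1993) developed Edgeworth theory for bootstrap bands at one bandwidth. Koike (2024) proved a high-dimensional Edgeworth expansion with remainder $n^{-1}$ up to logarithms. His bound contains a negative power of the smallest covariance eigenvalue, so it degenerates on fine grids of a smooth surface.

Our aim is second-order accuracy for the nonlinear, two-parameter log-density surface. We impose conditions (A.1) on the kernel and degree and (A.2) on the density. Theorem 1 gives a pathwise expansion with remainder $(\log n)^2/(nh)$. Theorem 2 shows that, under the nondegeneracy condition (A.3), the error for every symmetric band is at most a constant times the *square* of (1.1). Corollary 1 specializes to the setting of Huh and Park (2015) on $[0,1]$, where the error in the law of the supremum is $O\{(\log n)^3/n\}$. Theorem 3 shows by an example that the order in Theorem 2, including the power of the logarithm, cannot be improved in general.

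Section 2 defines the surfaces and Section 3 contains the results. Two probabilistic lemmas are proved in the Appendix.

## 2. SiZer surfaces for log-density

### 2.1. Estimator and target

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathcal X$, where $\mathcal X=[0,1]$ or $\mathbb R$. Let $I\subset\mathcal X$ be a compact interval and $H\subset(0,\infty)$ a bounded interval, such as $(0,1]$. For $t=(h,x)\in T=H\times I$ put $D_t=(\mathcal X-x)/h$. Fix integers $0\le m\le p$ and a kernel $K$. Write $\mathbf v=(1,v,\dots,v^p)^T$, $\mathbf k(v)=K(v)\mathbf v$ and
$$\hat\mu_t=\frac1{nh}\sum_{i=1}^n\mathbf k\Big(\frac{X_i-x}h\Big),\qquad \mu_t=E\hat\mu_t .$$
After rescaling, the local likelihood is $\ell_t(\theta;\hat\mu_t)$, where
$$\ell_t(\theta;\mu)=\theta^T\mu-\int_{D_t}K(v)\exp(\theta^T\mathbf v)\,dv,\qquad\theta=(\theta_0,\dots,\theta_p)^T .$$
Let $\hat\theta_t$ and $\theta_t$ maximize $\ell_t(\cdot;\hat\mu_t)$ and $\ell_t(\cdot;\mu_t)$, with $\hat\theta_t=0$ if there is no maximizer. The $m$th derivative of $g=\log f$ is estimated by $\hat g_h^{(m)}(x)=m!\,h^{-m}\hat\theta_{t,m}$. Its scale-space target $m!\,h^{-m}\theta_{t,m}$ comes from the best local approximation of Hjort and Jones (1996). We study
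$$U_n(t)=(nh)^{1/2}(\hat\theta_{t,m}-\theta_{t,m}).$$

Let $e_0,\dots,e_p$ be the coordinate vectors, and define
$$S_t=\int_{D_t}\mathbf v\mathbf v^TK(v)e^{\theta_t^T\mathbf v}dv,\qquad w_t(v)=e_m^TS_t^{-1}\mathbf v,\qquad \psi_t(u)=h^{-1/2}(w_tK)\Big(\frac{u-x}h\Big).$$
The approximating surface $Z$ is the centered Gaussian process with covariance $\mathrm{cov}\{\psi_s(X_1),\psi_t(X_1)\}$. Its variance is $\sigma^2(t)$. We write $\hat\sigma^2(t)$ for the empirical variance of the $\psi_t(X_i)$, computed with $\hat\theta_t$ in place of $\theta_t$.

### 2.2. Examples

Let $\mathcal X=\mathbb R$ and let $K$ be the standard normal density $\varphi$. Let $\hat f_h$ be the kernel density estimator and $f_h=E\hat f_h$. The SiZer slope corresponds to $p=m=1$. Then $\hat g_h'=\hat f_h'/\hat f_h$, the target is $(\log f_h)'$, and $w_t(v)=(v-\theta_{t,1})/f_h(x)$. For $p=m=0$ we get $\hat g_h=\log\hat f_h$ and $w_t=1/f_h(x)$.

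Lemma 1 of Huh and Park (2015) linearizes at $(g(x),0,\dots,0)$ instead of $\theta_t$. In the second example this replaces $\log(\hat f_h/f)$ by $\hat f_h/f-1$. For fixed $h$, the ratio of these does not tend to one unless $f_h(x)=f(x)$. We therefore do not use that lemma, and our covariance differs from theirs.

## 3. Asymptotic results

Write $L=\log n$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $t$ or $h_n$. Statements are for sufficiently large $n$, and $\Pr$ is outer probability where necessary. For $t=(h,x)$ and $s=(h',x')$ put
$$d(s,t)=\min\Big\{1,\frac{|h-h'|+|x-x'|}{\max(h,h')}\Big\}.$$
We call a map $a$ from $T$ into a normed space *regular* if $\|a(t)\|\le C$ and $\|a(s)-a(t)\|\le Cd(s,t)$. This holds if $a$, $h\partial_ha$ and $h\partial_xa$ are bounded. We use the following assumptions.

(A.1) $K$ is a twice continuously differentiable density with $K(0)>0$, and one of the following holds: (a) the sets $D_t\cap\operatorname{supp}K$, $t\in T$, are uniformly bounded; (b) $K=\varphi$ and $p\le1$; (c) $K=\varphi$, $p=2$ and $\mathcal X=\mathbb R$.

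(A.2) $f$ is bounded and positive on $\mathcal X$, and $\sup_{t\in T}\int_{D_t}\varphi(v)/f(x+hv)\,dv<\infty$.

(A.3) $\sigma(t)\ge c$ and $1-\mathrm{corr}^2\{Z(s),Z(t)\}\ge c\,d(s,t)^2$ for all $s,t\in T$.

Case (a) allows any degree. It covers compactly supported kernels, and also arbitrary smooth kernels when $\mathcal X=[0,1]$ and $H$ is compact. For bounded $f$, (A.2) holds if $\mathcal X=[0,1]$ and $\inf f>0$, or if $\mathcal X=\mathbb R$ and $f(u)\ge c\varphi(u/\tau)$ with $\tau>\sup H$. In comparison with Huh and Park (2015), it drops all smoothness of $f$ but restricts how small $f$ can be outside $I$.

**Lemma 1.** *Assume* (A.1) *and* (A.2).

(i) *There is $r>0$ such that $\ell_t(\cdot;\mu_t+y)$ has a unique maximizer $\Lambda_t(y)$ for $t\in T$ and $|y|<r$. This function and its $y$-derivatives up to order three are regular in $t$, uniformly in $y$. Moreover $\Lambda_t'(0)=S_t^{-1}$, and the eigenvalues of $S_t$ lie in $[c,C]$.*

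(ii) *If $K=\varphi$ and $\inf_t|e_m^TS_t^{-1}e_p|>0$, then* (A.3) *holds. In particular it holds whenever $K=\varphi$ and $m=p$.*

**Proof.** For a small $c_0$, we have $K\ge c$ on $[-c_0,c_0]$, and each $D_t$ contains an interval $J$ equal to $[0,c_0]$ or $[-c_0,0]$. By (A.2) and the Cauchy–Schwarz inequality, any function $q$ satisfies
$$\int_Jq(v)^2f(x+hv)\,dv\ge c\Big(\int_J|q|\Big)^2.\tag{3.1}$$

(i) Let $P=\theta^T\mathbf v$. Since $f$ is bounded, $fP-e^P\le C-f|P|$. Taking $q=|P|^{1/2}$ in (3.1) gives $\ell_t(\theta;\mu_t+y)\le C-c|\theta|$ for small $|y|$. The criterion is upper semicontinuous, strictly concave where finite, and at least $-1$ at $\theta=0$. It therefore has a unique maximizer, of norm at most $C$.

In all three cases the criterion is finite on an open set, so the maximizer solves
$$\int_{D_t}\mathbf k(v)e^{\theta^T\mathbf v}dv=\mu_t+y.\tag{3.2}$$
In case (c), (3.2) bounds the variance $(1-2\theta_2)^{-1}$ by $(\mu_{t,2}+y_2)/(\mu_{t,0}+y_0)\le C$. Thus in every case $K(v)e^{\theta^T\mathbf v}\le Ce^{-cv^2}$ on $D_t$, for $\theta$ within a fixed distance of the maximizer.

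It follows that the left side of (3.2) has bounded $\theta$-derivatives of each order. They remain bounded after applying $h\partial_h$ or $h\partial_x$, which act only on the endpoints of $D_t$. Differentiating the kernel shows that $h\partial_h\mu_t$ and $h\partial_x\mu_t$ are bounded as well. The Jacobian in $\theta$ dominates $c\int_J\mathbf v\mathbf v^Tdv$. The implicit function theorem now gives (i).

(ii) The polynomials $w_t$ have bounded coefficients, and their coefficient of $v^p$ is bounded away from zero. For $m=p$ this follows from (i). Since $1,\varphi,v\varphi,\dots,v^p\varphi$ are linearly independent on $J$, (3.1) gives $c\le\sigma(t)\le C$.

Let $h\le h'$, $\alpha=h/h'$ and $\beta=(x-x')/h'$, so that $d=d(s,t)=\min(1,1-\alpha+|\beta|)$. Suppose that the second part of (A.3) fails. Regress $\psi_t(X_1)$ on $\psi_s(X_1)$ and use (3.1). This gives a sequence of pairs $s\ne t$, bounded numbers $\lambda$ and constants $\kappa$ with
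$$\int_J\big|(w_t\varphi)(v)-\lambda\alpha^{1/2}(w_s\varphi)(\alpha v+\beta)-\kappa\big|\,dv=o(d).\tag{3.3}$$
Passing to subsequences, we may assume that $J$ is fixed and $w_t\to w$, where $w$ has exact degree $p$. If $\alpha\to0$ or $|\beta|\to\infty$, then $w\varphi$ is constant on $J$, which is impossible.

Otherwise write the middle term in (3.3) as $\tilde w\varphi e^q$, where $\deg\tilde w\le p$ and $q(v)=(1-\alpha^2)v^2/2-\alpha\beta v$. The limiting identity extends analytically to $\mathbb R$. Its behavior at infinity forces $\kappa\to0$, $q\to0$ and $\tilde w\to w$. Hence $d\to0$, and along a subsequence $q/d\to q_0$, a nonconstant polynomial. By (3.3),
$$(w_t-\tilde w-\kappa/\varphi)/d\to wq_0\quad\text{in }L^1(J).$$
So $wq_0$ belongs to the span of $1,v,\dots,v^p,1/\varphi$. This is impossible for a polynomial of degree greater than $p$. ∎

We need two further lemmas. Call a random variable *even quadratic* if it is a constant plus an element of the second Wiener chaos of a given Gaussian space. Such a variable satisfies $\Pr(|V|>u\|V\|_2)\le Ce^{-cu}$, where $\|V\|_2^2=EV^2$ (Janson, 1997, Chapter 6). For locally absolutely continuous $\psi$ put
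$$\mathbb G_n\psi=n^{-1/2}\sum_{i=1}^n\{\psi(X_i)-E\psi(X_i)\},\qquad|\psi|_0^2=\mathrm{var}\,\psi(X_1),\qquad|\psi|_1^2=\int_{\mathcal X}\frac{(\psi')^2}f .$$

**Lemma 2.** *Let $f>0$ on $\mathcal X$ and $A\ge1$. The sample can be constructed together with a Gaussian space and linear maps $G$ and $Q$, from $\{\psi:|\psi|_1<\infty\}$ into its first and second chaos respectively, such that:*

(i) *$\|G\psi\|_2=|\psi|_0$ and $\|Q\psi\|_2^2\le C|\psi|_0|\psi|_1$;*

(ii) *for each $\psi$, $\ \Pr\big(|\mathbb G_n\psi-G\psi-n^{-1/2}Q\psi|>CL^2|\psi|_1/n\big)\le Cn^{-A}$;*

(iii) *$|\mathbb G_n\psi|+|G\psi|+|Q\psi|\le\Xi\,|\psi|_1$ for all $\psi$ simultaneously, where $E\,\Xi^2\le CL$.*

*The constants depend only on $A$.*

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be standard normal elements of a Gaussian space, with correlations $r_{jk}$. Put $\rho_{jk}=(1-r_{jk}^2)^{1/2}$. Let $0<\delta\le1$, and let $V_1,\dots,V_N$ be even quadratic with*
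$$\|V_j\|_2\le\delta,\qquad\|V_j-r_{jk}V_k\|_2\le\delta\rho_{jk}\qquad\text{for all }j,k.$$
*Then, for an absolute constant $C$ and all $z_1,\dots,z_N$,*
$$\big|\Pr(|Z_j+V_j|\le z_j\text{ for all }j)-\Pr(|Z_j|\le z_j\text{ for all }j)\big|\le C\delta^2\log^3(eN/\delta).$$

Lemma 3 requires no lower bound on the $\rho_{jk}$, so it applies on arbitrarily fine grids. We now turn to the main results.

**Theorem 1.** *Assume* (A.1) *and* (A.2). *For each large $n$, the sample can be constructed together with a continuous version of $Z$ and a continuous process $Z^*$ with the following properties. The variables $Z^*(t)$ are even quadratic in a Gaussian space containing $Z$, and $t\mapsto Z^*(t)$ is regular in the norm $\|\cdot\|_2$. With probability at least $1-Cn^{-2}$,*
$$\Big|U_n(t)-Z(t)-\frac{Z^*(t)}{\sqrt{nh}}\Big|\le\frac{CL^2}{nh}\quad\text{and}\quad|Z^*(t)|\le CL\tag{3.4}$$
*for all $t\in T$ with $nh\ge L^2$. If $\inf\sigma>0$, the same holds for $U_n/\hat\sigma$ and $Z/\sigma$, with another $Z^*$.*

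**Proof.** Let $\mathbf k_t(u)=h^{-1/2}\mathbf k((u-x)/h)$, and apply Lemma 2 componentwise with $A=16$. The operators $h\partial_x$ and $h\partial_h$ replace $\mathbf k$ by $-\mathbf k'$ and $-\mathbf k/2-v\mathbf k'$. These three functions and their first derivatives have squared norms at most $C\varphi$ on $D_t$. By (A.2) and integration along segments, for $d(s,t)<1/2$,
$$|\mathbf k_t|_0+h|\mathbf k_t|_1\le C,\qquad|\mathbf k_s-\mathbf k_t|_0+h|\mathbf k_s-\mathbf k_t|_1\le Cd(s,t).\tag{3.5}$$
Lemma 2(i) shows that $G\mathbf k_t$ and $h^{1/2}Q\mathbf k_t$ are regular in $\|\cdot\|_2$.

Divide $\{t\in T:nh\ge L^2\}$ into $O(n^{14})$ cells of diameter at most $n^{-7}$. By (3.5) and Lemma 2(iii), on the event $\Xi\le n^2$ each of $\mathbb G_n\mathbf k_t$, $G\mathbf k_t$ and $Q\mathbf k_t$ varies by $O(n^{-3})$ within a cell. Apply Lemma 2(ii) and the chaos tail bounds at one point of each cell. With probability at least $1-Cn^{-2}$ we obtain, for all $t$ with $nh\ge L^2$,
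$$|G\mathbf k_t|\le CL^{1/2},\qquad|h^{1/2}Q\mathbf k_t|\le CL,\qquad|\mathbb G_n\mathbf k_t-G\mathbf k_t-n^{-1/2}Q\mathbf k_t|\le\frac{CL^2}{nh}.\tag{3.6}$$
In particular $|\mathbb G_n\mathbf k_t-G\mathbf k_t|\le CL(nh)^{-1/2}$, and $\hat\mu_t-\mu_t=(nh)^{-1/2}\mathbb G_n\mathbf k_t$ has norm less than $r$.

Put $\Gamma_t(y)=e_m^T\{\Lambda_t(y)-\theta_t\}$. By Lemma 1 and Taylor's formula,
$$U_n(t)=\Gamma_t'(0)\mathbb G_n\mathbf k_t+\frac{\Gamma_t''(0)[\mathbb G_n\mathbf k_t,\mathbb G_n\mathbf k_t]}{2\sqrt{nh}}+O\Big(\frac{L^{3/2}}{nh}\Big).$$
Substituting (3.6) gives (3.4) with
$$Z(t)=\Gamma_t'(0)G\mathbf k_t=G\psi_t,\qquad Z^*(t)=h^{1/2}\Gamma_t'(0)Q\mathbf k_t+\tfrac12\Gamma_t''(0)[G\mathbf k_t,G\mathbf k_t].$$
Both processes are regular in $\|\cdot\|_2$, and both are continuous by Lemma 2(iii). On the same event they vary by at most $n^{-2}$ within each cell.

For the studentized surface, append the functions $v^jK(v)^2$, $0\le j\le2p$, to $\mathbf k$. Then $\hat\sigma^2(t)$ is a smooth function of the enlarged vector of kernel moments, with regular derivatives. The argument applies to $\Gamma_t$ divided by the square root of this function. ∎

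For $h_n\in H$ let $T_n=\{t\in T:h\ge h_n\}$, and define
$$\Delta_n=\sup_z\big|\Pr\{|U_n(t)|\le z(t)\text{ for all }t\in T_n\}-\Pr\{|Z(t)|\le z(t)\text{ for all }t\in T_n\}\big|.$$
The supremum is over all functions $z:T_n\to[0,\infty]$. It covers weighted suprema, scale-dependent critical values, single rows of a SiZer map and finite sets of pixels.

**Theorem 2.** *Under* (A.1)–(A.3),
$$\Delta_n\le C\,\frac{(\log n)^3}{nh_n}.$$
*The same bound holds for $U_n/\hat\sigma$ and $Z/\sigma$. For the SiZer slope, with $K=\varphi$ and $p=m=1$, only* (A.2) *is needed.*

**Proof.** We may assume $nh_n\ge L^3$. Intersect the cells of the previous proof with $T_n$. Choose a point $t_j$ in each nonempty cell, and let $z_j$ be the infimum of $z$ over it. Put $V=(nh)^{-1/2}Z^*$ and $\epsilon=CL^2/(nh_n)$.

Outside an event of probability $Cn^{-2}$, the event that $|U_n|\le z$ on $T_n$ lies between the two events
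$$\{|Z(t_j)+V(t_j)|\le z_j\pm\epsilon\text{ for all }j\}.$$
The event that $|Z|\le z$ on $T_n$ lies between the same two events with $V$ removed.

Set $Z_j=Z(t_j)/\sigma(t_j)$ and $V_j=V(t_j)/\sigma(t_j)$. By regularity, $\|V_j\|_2\le C(nh_n)^{-1/2}$ and $1-r_{jk}\le Cd(t_j,t_k)^2$. Using (A.3) in the last step,
$$\|V_j-r_{jk}V_k\|_2\le C(nh_n)^{-1/2}d(t_j,t_k)\le C(nh_n)^{-1/2}\rho_{jk}.$$
By Lemma 3, removing $V$ changes either probability by at most $CL^3/(nh_n)$.

It remains to compare the thresholds $z_j\pm\epsilon$. Nazarov's inequality (Chernozhukov et al., 2017) states that, for $N$ centered jointly Gaussian variables $Y_j$ with variances at least $\sigma_0^2$,
$$\Pr(Y_j\le y_j+a\text{ for all }j)-\Pr(Y_j\le y_j\text{ for all }j)\le a\{(2\log N)^{1/2}+2\}/\sigma_0 .$$
Applied to the variables $\pm Z(t_j)$, it bounds the remaining difference by $C\epsilon L^{1/2}$. The studentized case is identical, and the last assertion follows from Lemma 1(ii). ∎

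Theorem 2 concerns deterministic bands. The law of $Z$ depends on $f$, and we do not treat the effect of estimating its quantiles. We next return to the centering of Huh and Park (2015), whose likelihood is integrated over $[0,1]$.

**Corollary 1.** *Let $\mathcal X=[0,1]$, let $H$ be compact and let $K>0$ everywhere. Assume* (A.1) *and* (A.2). *Then $E\hat g_h^{(m)}(x)$ exists for large $n$, and Theorem 1 holds for $U_n-EU_n$ with $Z^*-EZ^*$ in place of $Z^*$. In particular, $n^{1/2}\{\hat g_h^{(m)}(x)-E\hat g_h^{(m)}(x)\}$ converges weakly on $T$ to $\tilde Z=m!\,h^{-m-1/2}Z$. If* (A.3) *also holds, then*
$$\sup_{z\ge0}\Big|\Pr\Big\{\sup_Tn^{1/2}\big|\hat g_h^{(m)}(x)-E\hat g_h^{(m)}(x)\big|\le z\Big\}-\Pr\Big\{\sup_T|\tilde Z|\le z\Big\}\Big|\le C\frac{(\log n)^3}n.$$

**Proof.** Form $4p+1$ disjoint groups of $p+1$ observations. Let $\gamma$ be the largest of their minimal spacings, with $\gamma=1$ if $p=0$. Since $f$ is bounded, $\Pr(\gamma\le u)\le Cu^{4p+1}$, so $E\gamma^{-4p}\le C$. For $P=\theta^T\mathbf v$, Lagrange interpolation gives $\sum_i|P((X_i-x)/h)|\ge c\gamma^p|\theta|$.

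If $M=\max_{D_t}P^+$ is positive, then $P\ge M-1$ on an interval of length $c/(1+|\theta|)$. Hence $\int_{D_t}Ke^P\ge ce^M/(1+|\theta|)$. Writing $P=2P^+-|P|$ and maximizing over $M$, we find
$$\ell_t(\theta;\hat\mu_t)\le C\log(2+|\theta|)-cn^{-1}\gamma^p|\theta|.$$
Thus the maximizer exists almost surely, $|\hat\theta_t|\le Cn^2\gamma^{-2p}$, and $E|\hat\theta_t|^2\le Cn^4$.

Hoeffding's inequality gives $\Pr(|\hat\mu_t-\mu_t|\ge r)\le Ce^{-cn}$, so this event contributes negligibly to $EU_n(t)$. On its complement we use Taylor's formula and $E|\hat\mu_t-\mu_t|^3=O(n^{-3/2})$. Since $\mathbb G_n\mathbf k_t$ and $G\mathbf k_t$ have the same covariance,
$$EU_n(t)=(nh)^{-1/2}EZ^*(t)+O(n^{-1})$$
uniformly on $T$. The process $Z^*-EZ^*$ is again regular and even quadratic, so the proof of Theorem 2 applies. ∎

**Theorem 3.** *Let $f$ be uniform on $[0,1]$, $K=\varphi$, $p=m=0$, $H=(0,1]$ and $I=[1/4,3/4]$. If $h_n\le n^{-3/4}$ and $nh_n/(\log n)^3\to\infty$, then*
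$$c\,\frac{(\log n)^3}{nh_n}\le\Delta_n\le C\,\frac{(\log n)^3}{nh_n}.$$

**Proof.** The upper bound follows from Theorem 2 and Lemma 1(ii). For the lower bound put $h=h_n$, $\varepsilon=(nh)^{-1/2}$, $\kappa_i=\int\varphi^i$ and $N=\lfloor n^{1/4}\rfloor$. Note that $\varepsilon^2\ge n^{-1/4}$. Choose $x_1,\dots,x_N\in I$ with disjoint windows $[x_j-hL,x_j+hL]$. Define $z\asymp L^{1/2}$ by $2N\bar\Phi(z)=1$, where $\bar\Phi$ is the standard normal tail. Take the band equal to $\kappa_2^{1/2}z$ at the points $t_j=(h,x_j)$ and infinite elsewhere.

First we reduce to independent coordinates. Here $U_n(t_j)=\varepsilon^{-1}\log(\hat\mu_{t_j}/\mu_{t_j})$, and the kernel mass outside a window is smaller than any power of $n^{-1}$. Restricted to the windows, the sample differs in total variation from a Poisson process of rate $n$ by at most their total length, $O(n^{-1/2}L)$ (Barbour et al., 1992). Let $S=\sum_i\varphi(v_i)$, where the $v_i$ form a Poisson process of rate $\varepsilon^{-2}$ on $\mathbb R$. With probability $1-o(\varepsilon^2)$, the ratios $\hat\mu_{t_j}/\mu_{t_j}$ can then be coupled to within $n^{-3}$ of independent copies of $\varepsilon^2S$.

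Similarly, write the Brownian bridge in terms of a Brownian motion and use $\int_0^1\psi_t=h^{1/2}$. With probability $1-O(n^{-1})$, the $Z(t_j)$ are within $n^{-1/3}$ of independent $N(0,\kappa_2)$ variables. A change of $O(n^{-1/3})$ in $z$ multiplies $\bar\Phi(z)$ by $1+o(\varepsilon^2)$, so these approximations do not affect the calculation below.

Next we expand the tails of $S$ by exponential tilting. We have $\log Ee^{\tau S}=\varepsilon^{-2}\kappa(\tau)$, where $\kappa(\tau)=\int(e^{\tau\varphi}-1)$. For $a=\pm\kappa_2^{1/2}z\varepsilon$, let $\tau$ solve $\kappa'(\tau)=e^a$. Put
$$W=\pm\frac{\varepsilon^2S-e^a}{\varepsilon\,\kappa''(\tau)^{1/2}},\qquad\lambda=\frac{|\tau|\,\kappa''(\tau)^{1/2}}\varepsilon=z\{1+c'a+O(a^2)\},$$
where $c'$ is a real constant. If $E_\tau$ denotes expectation under the tilted law, then
$$p_\pm:=\Pr\{\pm\varepsilon^{-1}\log(\varepsilon^2S)>\kappa_2^{1/2}z\}=\exp[-\varepsilon^{-2}\{\tau e^a-\kappa(\tau)\}]\;E_\tau(e^{-\lambda W};W>0).$$
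Taylor expansion and $\kappa_3/\kappa_2^2=2/\sqrt3$ give
$$\varepsilon^{-2}\{\tau e^a-\kappa(\tau)\}=z^2/2\pm c_3z^3\varepsilon+O(z^4\varepsilon^2),\qquad c_3=\kappa_2^{1/2}(3-2/\sqrt3)/6>0.$$

Uniformly for small $\tau$, we have $\operatorname{Re}\kappa(\tau+iu)-\kappa(\tau)\le-c\min(u^2,1)$. By Esseen's smoothing inequality, the tilted distribution function of $W$ therefore equals its one-term Edgeworth expansion up to $O(\varepsilon^2)$. Consequently
$$E_\tau(e^{-\lambda W};W>0)=\int_0^\infty e^{-\lambda w}\Big\{1\pm\frac{\varepsilon\kappa'''(\tau)}{6\kappa''(\tau)^{3/2}}(w^3-3w)\Big\}\varphi(w)\,dw+O(\varepsilon^2).$$
The $i$th $\lambda$-derivatives of the integrals involved are $O(z^{-1-i})$. Hence the right side is $e^{z^2/2}\bar\Phi(z)\{1\pm\varepsilon b(z)+O(z^2\varepsilon^2)\}$, with the same $b(z)=O(z)$ for both signs. Uniformly for $z\asymp L^{1/2}$, we conclude that
$$p_\pm=\bar\Phi(z)\exp\big[\mp\varepsilon\{c_3z^3-b(z)\}+O(z^4\varepsilon^2)\big].\tag{3.7}$$
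Since $z^3\varepsilon\to0$, we get $p_++p_-=(1+\eta)/N$ with $\eta\sim c_3^2z^6\varepsilon^2/2$. Finally,
$$(1-1/N)^N-\{1-(1+\eta)/N\}^N\sim\eta/e\asymp L^3/(nh).\qquad∎$$

By (3.7), the corresponding one-sided band has an error of the order (1.1). The restriction to symmetric bands in Theorem 2 therefore cannot be dropped, and neither can the term $Z^*$ in Theorem 1.

## Appendix

### Proof of Lemma 2

We realize the sample as the final position of $n$ Brownian particles, whose empirical measure solves the equation of Dean (1996). Coupling through a square root of a martingale covariance is a known device; see Eldan et al. (2020). Coupling with polynomial perturbations of Gaussian vectors in fixed dimension is due to Davie; see Flint (2016). Here a block triangular square root lets us treat all frequencies up to order $n/L$ together.

*Step 1: notation.* Let $F$ be the distribution function of $f$ and $c_j(\omega)=\sqrt2\cos j\omega$. Expand $\psi\{F^{-1}(|\omega|/\pi)\}=a_0+\sum_{j\ge1}a_jc_j(\omega)$ on $(-\pi,\pi)$. Then $\sum_{j\ge1}a_j^2=|\psi|_0^2$ and $\pi^2\sum_j j^2a_j^2=|\psi|_1^2$. Block $b\ge0$ consists of the indices $2^b\le j<2^{b+1}$, and $a^{[b]}$ is the corresponding part of $a$.

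For a sequence $y=(y_j)_{j\ge1}$, with $y_0=0$, define
$$\mathcal E(y)_{jl}=(y_{|j-l|}-y_{j+l})/\sqrt2,\qquad\|y\|_{(b)}=\sup_\omega\Big|\sum_{j<2^{b+2}}y_jc_j(\omega)\Big|.$$
Let $\mathcal E_b(y)$ be the restriction of $\mathcal E(y)$ to blocks $0,\dots,b$. It is the matrix of multiplication by $\sum_{j<2^{b+2}}y_jc_j$ in the orthonormal system $\sqrt2\sin j\omega$, $j<2^{b+1}$. Its operator norm is therefore at most $\|y\|_{(b)}$.

Obtain $\mathcal T(y)$ from $\mathcal E(y)$ by deleting the blocks above the diagonal and halving the diagonal blocks. Block row $b$ of $\mathcal T(y)$ also has norm at most $\|y\|_{(b)}$.

*Step 2: the construction.* For $0\le s\le2n$ let $\Theta_i(s)=\Theta_i(0)-\sqrt2B_i(s)$, $i\le n$, be independent Brownian motions on the circle $(-\pi,\pi]$, started from the uniform law. Put
$$X_i=F^{-1}(|\Theta_i(2n)|/\pi),\qquad Y_j(s)=n^{-1/2}\sum_ic_j(\Theta_i(s)).$$
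Then $\mathbb G_n\psi=\sum_{j\ge1}a_jY_j(2n)$.

For fixed $s$ and $\omega$, the variables $\sum_{1\le j<2^{b+2}}c_j(\Theta_i(s))c_j(\omega)$ are independent and centered. Their variance and absolute value are at most $2^{b+3}$. By Bernstein's inequality, for a large $C_1$ and with probability $1-O(n^{-A})$,
$$n^{-1/2}\|Y(s)\|_{(b)}\le\epsilon_b:=C_1(2^bL/n)^{1/2}\qquad(s\le2n,\ 2^bL\le n).\tag{B.1}$$
Uniformity in $(s,\omega)$ follows from a union bound over a grid of mesh $n^{-C}$ and the Brownian modulus of continuity. Let $\bar b$ be the largest $b$ with $\epsilon_b\le1/4$. Then $2^{\bar b}\asymp n/L$ and $k:=2^{\bar b+1}-1\le n$.

Let $\Sigma(s)$ be the $k\times n$ matrix with entries $(2/n)^{1/2}\sin j\Theta_i(s)$. Itô's formula and the product formula for sines give
$$dY_j=-j^2Y_j\,ds+\sqrt2\,j\,(\Sigma\,dB)_j\quad(j\le k),\qquad\Sigma\Sigma^T=\mathrm{Id}+n^{-1/2}\mathcal E_{\bar b}(Y).$$
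Almost surely $\Sigma(s)$ has rank $k$ for almost every $s$, because its $k\times k$ minors are nonzero analytic functions of the $\Theta_i(s)$. Write $\Sigma\Sigma^T=RR^T$, where $R$ is block lower triangular with symmetric positive definite diagonal blocks. By Lévy's characterization, $dW=R^{-1}\Sigma\,dB$ defines a standard Brownian motion in $\mathbb R^k$.

Add independent Brownian motions $W_j$, $j>k$, and solve
$$d\xi_j=-j^2\xi_j\,ds+\sqrt2\,j\,dW_j,$$
with standard normal initial values independent of each other and of everything above. At each time, the $\xi_j(s)$ are independent and standard normal. Put $\gamma_j(u)=\sqrt2\,je^{-j^2u}$, so that $\int_0^\infty\gamma_j^2=1$. Define
$$G\psi=\sum_{j\ge1}a_j\xi_j(2n),\qquad Q\psi=\sum_{1\le j<2^{\bar b}}a_jQ_j,\qquad Q_j=\int_n^{2n}\gamma_j(2n-s)\{\mathcal T(\xi(s))\,dW(s)\}_j .$$
These belong to the first and second chaos of the Gaussian space generated by $\xi(0)$ and $W$.

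*Step 3: parts* (i) *and* (iii). Each $\xi_i$ occurs at most three times in a column of $\mathcal E(\xi)$. Block row $b$ of $\mathcal T(\xi)$ has fewer than $2^{b+1}$ nonzero columns. The Itô isometry therefore gives
$$\|Q\psi\|_2\le C\sum_b2^{b/2}|a^{[b]}|\le C\sum_b\min(2^{b/2}|\psi|_0,\,2^{-b/2}|\psi|_1)\le C(|\psi|_0|\psi|_1)^{1/2}.$$
This proves (i), and it shows that $EQ_j^2\le Cj$. Set $Q_j=0$ for $j\ge2^{\bar b}$. Part (iii) follows from the Cauchy–Schwarz inequality with $\Xi^2=\sum_jj^{-2}\{Y_j(2n)^2+\xi_j(2n)^2+Q_j^2\}$.

*Step 4: expansion of $R$.* Work on the event (B.1). Let $R_b$ be the restriction of $R$ to blocks $0,\dots,b$, so that $\|R_b^{-1}\|\le2$. Write block row $b$ of $n^{-1/2}\mathcal E_b(Y)$ as $(E',E'')$, where $E''$ is the diagonal block. The same row of $R_b$ is $(R',R'')$, where
$$R'=E'(R_{b-1}^{-1})^T,\qquad R''=(\mathrm{Id}+E''-R'R'^T)^{1/2}.$$
Thus $\|R'\|\le2\epsilon_b$. Since $|\sqrt{1+u}-1-u/2|\le u^2/2$ for $u\ge-1$, we also have $\|R''-\mathrm{Id}-E''/2\|\le C\epsilon_b^2$.

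Block row $b$ of $R-\mathrm{Id}$ therefore has norm at most $C\epsilon_b$. Summing a geometric series gives $\|R_b-\mathrm{Id}\|\le C\epsilon_b$, and hence $\|R'-E'\|\le C\epsilon_b^2$. We conclude that
$$\text{block row $b$ of }R-\mathrm{Id}-n^{-1/2}\mathcal T(Y)\text{ has norm at most }C\epsilon_b^2.\tag{B.2}$$

*Step 5: part* (ii). For $j\le k$ and $n\le s\le2n$,
$$(Y_j-\xi_j)(s)=e^{-j^2n}(Y_j-\xi_j)(s-n)+\int_{s-n}^s\gamma_j(s-u)\{(R-\mathrm{Id})\,dW(u)\}_j.\tag{B.3}$$
With probability $1-O(n^{-A})$, the first term is $O(ne^{-n})$ uniformly in $j$ and $s$, which is negligible.

Suppose that, on some event, a predictable matrix $M(u)$ has block rows of norm at most $\eta_b$. On that event, $\sum_ja_j\int\gamma_j(s-u)(M\,dW)_j$ has quadratic variation at most $(\sum_b\eta_b|a^{[b]}|)^2$. By the exponential martingale inequality, its absolute value there is at most
$$CL^{1/2}\sum_b\eta_b|a^{[b]}|,\tag{B.4}$$
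apart from a set whose probability is any prescribed power of $n^{-1}$.

First take $M=R-\mathrm{Id}$ and the coefficients $c_j(\omega)$, $j<2^{b+2}$. Using a grid as in (B.1), we get with probability $1-O(n^{-A})$
$$n^{-1/2}\|Y(s)-\xi(s)\|_{(b)}\le C(L/n)^{1/2}2^{b/2}\epsilon_b\le C\epsilon_b^2\qquad(n\le s\le2n,\ b<\bar b).$$
For these $s$ and $b$, (B.2) thus holds with $\xi$ in place of $Y$.

Next take $s=2n$, $M=R-\mathrm{Id}-n^{-1/2}\mathcal T(\xi)$ and the coefficients of $\psi$. By (B.3) and (B.4), the indices $j<2^{\bar b}$ contribute to the error in (ii) at most
$$CL^{1/2}\,\frac Ln\sum_{b<\bar b}2^b|a^{[b]}|\le\frac{CL^2}n|\psi|_1 .$$
The remaining function $\sum_{j\ge2^{\bar b}}a_jc_j$ has standard deviation at most $CL|\psi|_1/n$ and supremum norm at most $C(L/n)^{1/2}|\psi|_1$. By Bernstein's inequality and the Gaussian tail bound, it contributes at most $CL^{3/2}|\psi|_1/n$ with probability $1-O(n^{-A})$. ∎

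### Proof of Lemma 3

We show that a smoothed version of the probability is an even function of the size of the perturbation, and we bound its second derivative. Step 3 adapts to curved faces the argument of disjoint normal cones due to Nazarov (2003). Fang et al. (2023) applied that argument to lower-dimensional faces of polytopes.

*Step 1: reductions.* Condition on the first $D\ge3$ elements of an orthonormal basis of the Gaussian space, chosen so that they span all the $Z_j$. This preserves the hypotheses, and the conditional expectations of the $V_j$ converge to $V_j$ in mean square as $D\to\infty$. Since the Gaussian probability is continuous in the thresholds, it suffices to treat
$$Z_j=\langle a_j,y\rangle,\qquad V_j=EV_j+y^TB_jy-\operatorname{tr}B_j .$$
Here $y$ has the standard normal density $\varphi_D$ on $\mathbb R^D$, and $B_j$ is symmetric with Hilbert–Schmidt norm at most $\delta$. Adjoin the pairs $(-Z_j,-V_j)$ with thresholds $z_j$. The hypotheses persist, and all constraints become one-sided.

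Put $\lambda=\log(eN/\delta)$. Let $\mathcal N$ be the maximum of $|P|+|\nabla P|$ over the polynomials $P=V_j/\delta$ and $P=(V_j-r_{jk}V_k)/(\delta\rho_{jk})$ with $\rho_{jk}>0$. The chaos tail bound and Gaussian concentration give $\Pr(\mathcal N>C_2\lambda)\le\delta^2$ for a large $C_2$. Also $|\nabla\mathcal N|\le\mathcal N+2$ almost everywhere. The cutoff
$$\chi=\min\{1,(2-\mathcal N/(C_2\lambda))_+\}$$
is therefore even and satisfies $|\nabla\chi|\le C$. On $\Omega=\{\chi>0\}$, with $\eta=2C_2\delta\lambda$,
$$|V_j|+|\nabla V_j|\le\eta,\qquad|V_j-r_{jk}V_k|+|\nabla V_j-r_{jk}\nabla V_k|\le\eta\rho_{jk}.\tag{B.5}$$
We may assume $\eta\le1/100$ and $z_j\ge0$, since otherwise the lemma is trivial. At a cost of $O(\delta^2)$, we may also truncate the $z_j$ at $C\lambda^{1/2}$.

Let the variables $\zeta_j-z_j$ be independent, with a common smooth density supported in $[0,\tau]$, $\tau\le1$. For $|s|\le1$ put
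$$q_j=Z_j+sV_j,\qquad F(q)=\prod_j\Pr\nolimits_\zeta(\zeta_j>q_j),\qquad\Upsilon(s)=E\{\chi F(q)\}.$$
The substitution $y\mapsto-y$ shows that $\Upsilon$ is even, so $|\Upsilon(1)-\Upsilon(0)|\le\sup|\Upsilon''|/2$. It suffices to prove $|\Upsilon''|\le C\eta^2\lambda$ uniformly in $\tau$, and then to let $\tau\to0$.

*Step 2: the second derivative.* Let $\nu_j=\nabla q_j$, so that $\big||\nu_j|-1\big|\le\eta$ on $\Omega$. Subscripts on $F$ denote partial derivatives evaluated at $q$. We have $\Upsilon''=E(\chi\sum_{j,k}V_jV_kF_{jk})$. Eliminate $F_{jj}$ by the chain rule $\langle\nu_j,\nabla F_j\rangle=\sum_kF_{jk}\langle\nu_j,\nu_k\rangle$, and integrate by parts. With $g_j=\chi V_j^2/|\nu_j|^2$, this gives
$$\Upsilon''=\sum_jE\big[F_j\{g_j(\langle y,\nu_j\rangle-\operatorname{tr}\nabla^2q_j)-\langle\nabla g_j,\nu_j\rangle\}\big]+\sum_{j<k}E(\chi F_{jk}b_{jk}),$$
where
$$\begin{aligned}b_{jk}&=2V_jV_k-\langle\nu_j,\nu_k\rangle\Big(\frac{V_j^2}{|\nu_j|^2}+\frac{V_k^2}{|\nu_k|^2}\Big)\\&=\Big\langle\nu_j-\nu_k,\ \frac{V_j^2\nu_j}{|\nu_j|^2}-\frac{V_k^2\nu_k}{|\nu_k|^2}\Big\rangle-(V_j-V_k)^2 .\end{aligned}$$
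On $\Omega$ we have $|g_j|+|\nabla g_j|\le C\eta^2$ and
$$\langle y,\nu_j\rangle-\operatorname{tr}\nabla^2q_j=Z_j+2s(V_j-EV_j)=q_j+O(\eta).\tag{B.6}$$
Moreover $|q_j|\le C\lambda^{1/2}$ wherever $F_j\ne0$.

If $r_{jk}\ge0$, then (B.5) gives $|V_j-V_k|\le2\eta\rho_{jk}$ and $|\nu_j-\nu_k|\le C\rho_{jk}$. Hence $|b_{jk}|\le C\eta^2\rho_{jk}^2$. The same bound holds for $r_{jk}<0$, because changing the sign of $(Z_k,V_k)$ only changes the sign of $b_{jk}$.

For a set $J$ of one or two indices, let $v_J$ be the length or area spanned by the $\nu_j$, $j\in J$. The vector $a_j-r_{jk}a_k$ has length $\rho_{jk}$ and is orthogonal to $a_k$. So (B.5) gives $v_{\{j,k\}}\ge\rho_{jk}/2$ on $\Omega$. We obtain
$$|\Upsilon''|\le C\eta^2(\lambda^{1/2}A_1+A_2),\qquad A_i=\sum_{|J|=i}E(1_\Omega|F_J|v_J^2).$$
It remains to show that $A_i\le C\lambda^{i/2}$ for $i=1,2$.

*Step 3: normal cones.* For fixed $\zeta$ consider the manifolds
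$$M_J=\{y\in\Omega:\ v_J>0,\ q_j=\zeta_j\text{ for }j\in J,\ q_l<\zeta_l\text{ for }l\notin J\}.$$
By the coarea formula, $A_i=E_\zeta\sum_{|J|=i}\int_{M_J}v_J\varphi_D$, where the integrals are with respect to surface measure. Define $\Psi_J(y,u)=y+\sum_{j\in J}u_j\nu_j(y)$ on $M_J\times(0,1)^i$.

These maps are injective and have disjoint images. To see this, suppose that $\Psi_J(y,u)=\Psi_{J'}(y',u')$. For $j\in J$ we have $q_j(y')\le q_j(y)$, and so $\langle\nu_j(y),y'-y\rangle\le\delta|y'-y|^2$. The symmetric inequality holds for $j\in J'$. Take the inner product of
$$y'-y=\sum_{j\in J}u_j\nu_j(y)-\sum_{j\in J'}u_j'\nu_j(y')$$
with $y'-y$. This gives $|y'-y|^2\le4\delta|y'-y|^2$. Hence $y=y'$, and then $J=J'$ and $u=u'$.

The Jacobian of $\Psi_J$ is $v_J\det(\mathrm{Id}+\Pi B\Pi)$, where $B=\sum_{j\in J}u_j\nabla^2q_j$ and $\Pi$ is the projection onto the tangent space of $M_J$. The Hilbert–Schmidt norm of $B$ is at most $4\delta$, and $\mathrm{Id}-\Pi$ has rank at most two. Therefore $\log\det(\mathrm{Id}+\Pi B\Pi)\ge\operatorname{tr}B-C\delta$. Together with (B.6), this yields
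$$\begin{aligned}\varphi_D(\Psi_J)\det(\mathrm{Id}+\Pi B\Pi)&\ge c\,\varphi_D(y)\exp\Big\{-\sum_{j\in J}u_j(\langle y,\nu_j\rangle-\operatorname{tr}\nabla^2q_j)\Big\}\\&\ge c\,\varphi_D(y)\exp\Big(-C\lambda^{1/2}\sum_{j\in J}u_j\Big).\end{aligned}$$
The images have total Gaussian measure at most one. Applying the area formula and integrating over $u$, we get
$$1\ge c\,\lambda^{-i/2}\sum_{|J|=i}\int_{M_J}v_J\varphi_D .$$
Averaging over $\zeta$ gives $A_i\le C\lambda^{i/2}$. ∎
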